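# Identifiability of Domain Translation under Density Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods translate one domain into another by searching for an invertible map that matches their distributions. A map can match the distributions and still send inputs to the wrong outputs, so it is common to match several pairs of conditional distributions at once. We determine how many pairs are needed. For generic $C^\alpha$ densities on a $d$-dimensional manifold and $C^\beta$ translations, the answer is **1** if $\beta>\alpha+1$, **2** if $\alpha-1<\beta\le\alpha+1$, and **$d+1$** if $\beta\le\alpha-1$. In the first regime, an arbitrarily small random perturbation of any positive source density on the torus makes the translation identifiable almost surely. For $\alpha>1$ we then estimate the translation from unpaired samples at a polynomial rate. A matching lower bound shows that the rate is optimal when source data are plentiful or the translation is smooth enough.

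## 1 Introduction

Translation between domains is used to adapt medical images across devices, align datasets and transfer predictors. Paired examples are rarely available, so methods such as CycleGAN (Zhu et al., 2017) only require the translated source distribution to equal the target distribution. Unfortunately, composing a correct translation with any map that preserves the source distribution gives another solution (Galanti et al., 2018; Moriakov et al., 2020).

One remedy is to match more distributions. To transfer fairness and accuracy, Pham et al. (2023) train one generator to match the densities conditioned on every label and sensitive attribute. The generator turns invariance of distributions into a pointwise constraint on the representation. Any matching map serves their purpose, so they do not ask whether it is the true translation. Shrestha & Fu (2024) prove that it is under a diversity condition on the conditionals. Botvinick-Greenhouse & Yang (2026) ask when $m$ pairs of measures determine a map. Their sufficient condition comes from Whitney's embedding theorem and takes about $2d$ pairs. The necessary number was left undetermined.

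In this paper, we use the fact that every ambiguity must satisfy pointwise identities involving the source densities, and we determine exactly how smooth a nontrivial solution can be. Our contributions are as follows:

- We find the exact number of pairs for every smoothness of the translation and every non-integer smoothness of the densities (Thms. 1 and 2). It is independent of the dimension when $\beta>\alpha-1$.
- We show that the one-pair guarantee holds almost surely under small random perturbations (Thm. 3). It needs no labels, aligned examples, sparsity or parametric form.
- We give a two-stage estimator from unpaired samples, with lower and upper bounds on its error (Thms. 4 and 5).

Appendix A compares these results with earlier work.

## 2 Problem Formulation

**Notations.** Let $\mathcal X$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge2$. Fix a smooth embedding $\iota:\mathcal X\to\mathbb R^D$. Let $C^s$ denote the Hölder spaces and $T_\#p$ the pushforward of $p$ by $T$. Throughout, $\alpha>0$ is not an integer, and $c^\alpha$ is the closure of $C^\infty$ in $C^\alpha$. A property is *generic* if it holds on a countable intersection of dense open sets.

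**Source domain.** The source consists of $m$ conditional densities
$$p_0\propto e^{u},\qquad p_j\propto e^{u+r_j}\quad(1\le j<m),$$
with parameter $\theta=(u,r)\in(c^\alpha)^m$. We call $r=(r_1,\dots,r_{m-1})$ the *log-ratio representation*.

**Translations.** For $\beta>0$, let $\mathcal H^\beta$ be the bijections $T$ of $\mathcal X$ with $T,T^{-1}\in C^\beta$. Let $\mathcal H^0$ be all Borel bijections. For $\beta>1$, let $\mathcal H^\beta_K$ be the maps for which $DT$ and $DT^{-1}$ have $C^{\beta-1}$ norm at most $K$.

**Error metric.** We use $\rho(T,U)=\sup_x\operatorname{dist}(T(x),U(x))$.

**Problem setup.** The learner sees the pairs $(p_j,T_\#p_j)$. We say that $\theta$ *identifies* $\mathcal H^\beta$ if, for all $T,U\in\mathcal H^\beta$,
$$T_\#p_j=U_\#p_j\ \text{ for all }j\quad\Longrightarrow\quad T=U\ \text{ a.e.}$$
We ask for the least $m$ at which this holds generically, and for the error attainable from samples.

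## 3 Theoretical Results

Proofs are in Appendix C. Define
$$m^*(\alpha,\beta)=\begin{cases}1,&\beta>\alpha+1,\\ 2,&\alpha-1<\beta\le\alpha+1,\\ d+1,&\beta\le\alpha-1.\end{cases}$$

**Theorem 1 (Upper bound: number of pairs).** *If $m\ge m^*(\alpha,\beta)$, a generic $\theta\in(c^\alpha)^m$ identifies $\mathcal H^\beta$.*

**Theorem 2 (Lower bound: number of pairs).** *If $m<m^*(\alpha,\beta)$, no $\theta$ identifies $\mathcal H^\beta$, except possibly when $m=d$ and $1<\alpha<2$. In that case the identifying $\theta$ form a nowhere dense set.*

Thus ambiguities are always present with one pair, but they inherit the roughness of the data. They can be at most one derivative smoother than a generic density. A second pair lowers this limit by two derivatives. Further pairs do not lower it until there are $d+1$, at which point even measurable ambiguities disappear.

**Corollary 2.1.** *For $C^\infty$ densities, $d+1$ generic pairs identify all Borel bijections, and no $d$ pairs identify the $C^\infty$ diffeomorphisms.*

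Genericity is a topological notion, so we next give a probabilistic version of the one-pair result. Let $\mathcal X=\mathbb T^d$ and $\beta>\alpha+1$.

**Perturbation model.** Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ orthogonal to all polynomials of degree at most $\beta$. A *cell* $\lambda$ is a dyadic cube with corner $x_\lambda$ and side $t_\lambda$. Put $\phi_\lambda(x)=t_\lambda^{-d}\phi((x-x_\lambda)/t_\lambda)$. Given any positive density $\bar p\in C^\alpha$, let
$$p=\bar p+\sigma\sum_\lambda t_\lambda^{\alpha+d}\,\xi_\lambda\phi_\lambda,\qquad \xi_\lambda\overset{\text{iid}}{\sim}\mathrm{Unif}[-1,1].\tag{1}$$
The terms of side $t$ have $k$-th derivatives of size $O(t^{\alpha-k})$, so the sum has a deterministic $C^\alpha$ bound. We allow any $\sigma>0$ small enough to ensure $p\ge\frac12\min\bar p$.

**Theorem 3 (Sufficient condition for one pair).** *If $\beta>\alpha+1$, then almost surely the single density in Eq. (1) identifies $\mathcal H^\beta$.*

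The condition on $\beta$ is sharp, because the one-pair construction in Thm. 2 applies to every positive $C^\alpha$ density. Although exact ambiguities vanish above the threshold, approximate ones remain and limit estimation. Let
$$\kappa=2\beta-2+d(1-\alpha/\beta).$$

**Theorem 4 (Lower bound: estimation error).** *Let $\alpha>1$, $\beta>\alpha+1$ and $K\ge2$, and let $p\in C^\alpha(\mathbb T^d)$ be any positive density. There is $c>0$ such that, for large $n$, every estimator given $p$ and $n$ samples from $T_\#p$ satisfies*
$$\sup_{T\in\mathcal H_K^\beta}\Pr\Big[\rho(\widehat T,T)\ge c\,(\log n/n)^{(\beta-\alpha)/\kappa}\Big]\ge\tfrac12 .$$

## 4 Proposed Algorithm

Let $\alpha>1$ and $\beta>\alpha+1$, and let $p$ from Eq. (1) be unknown. A wrong translation displaces the fine structure of $p$. Its Jacobian can conceal a displacement $\delta$ only at scales larger than $\delta^{1/(\beta-\alpha)}$. We therefore match densities just below that scale.

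We use three independent samples: $n'\ge n$ source points for Stage 1, and $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim T_\#p$ for Stage 2. Set
$$t_*=A\max\big\{(\log n/n)^{1/\kappa},\ (\log n'/n')^{1/(2\alpha+d)}\big\}.$$
We use all dyadic scales $t\in[t_*,t_1]$. Here $A$ is large and $t_1$ is small, depending only on $d,\alpha,\beta,K,\phi,\sigma$ and $\|\bar p\|_{C^\alpha}$.

At scale $t$, a *window* $Q$ is a dyadic cube whose side $L$ lies in $[t^{1-\alpha/\beta},2t^{1-\alpha/\beta})$. We write $\operatorname{avg}_Q$ for the average over its cells of side $t$.

***Stage 1: learning the fine structure of the source.*** For a cell of side $t$, define
$$\psi_\lambda=t\nabla\phi_\lambda,\qquad M_\lambda=t^{1-\alpha}\int D\psi_\lambda\,p\ \in\mathbb R^{d\times d}.$$
Estimate $M_\lambda$ by the sample mean $\widehat M_\lambda$, and form the vector-valued test function $\Psi_Q=\operatorname{avg}_Q\widehat M_\lambda^\top\psi_\lambda$.

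***Stage 2: matching densities.*** We search for the inverse translation.

1. Take a finite $t_*^{\beta-\alpha}$-net of $(\mathcal H^\beta_K,\rho)$. Keep those $S$ for which the empirical laws of the $S(Y_i)$ and the $X_i$ are within Wasserstein-1 distance $1/\log n$.
2. For each $S$ and each window $Q$ with corner $x_Q$, round $S^{-1}(x_Q)$ to a point $y$ of the grid of mesh $L$. Let $B$ be the ball of radius $C_0L$ about $y$. The constant $C_0=C_0(d,K)$ is chosen so that $S(B)$ contains the $4\sqrt dL$-neighborhood of $Q$.
3. Let $S_Q$ be the Taylor polynomial of $S$ at $y$ of degree $\lceil\beta\rceil-1$, with coefficients rounded to multiples of $t^\beta$. Compute
$$\Delta(S,Q)=\frac1n\sum_{i=1}^n\Big(\mathbf 1\{Y_i\in B\}\,\Psi_Q(S_Q(Y_i))-\Psi_Q(X_i)\Big).$$
4. Choose $\widehat S$ to minimize the score $\max_{t,Q}t^{1-\beta}|\Delta(S,Q)|$, and output $\widehat T=\widehat S^{-1}$. If no candidate was kept, output the identity.

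**Theorem 5 (Upper bound: estimation error).** *There is a constant $C$ such that, for almost every $p$ in Eq. (1),*
$$\sup_{T\in\mathcal H^\beta_K}\Pr\big[\rho(\widehat T,T)>C\,t_*^{\beta-\alpha}\big]\to0\qquad(n\to\infty).$$

**Remark (Summary of the rates).** Thms. 4 and 5 match, including the logarithm, whenever the first term in $t_*$ dominates. This holds for every $\beta>\alpha+1$ if $n'$ is a large enough power of $n$. It holds with $n'=n$ if $2\beta(\beta-\alpha-1)\ge d\alpha$. The exponent $(\beta-\alpha)/\kappa$ tends to $1/2$ as $\beta\to\infty$, although the densities remain rough.

## 5 Conclusion

We determined how many distribution pairs identify a translation: one, two or $d+1$, according to the smoothness gap between the map and the data. In the one-pair regime we also obtained an almost sure guarantee and estimation rates.

The two-pair regime is proved only in the generic sense. The rates assume $\alpha>1$, and the two bounds differ when $n'=n$ and $2\beta(\beta-\alpha-1)<d\alpha$. The estimator searches a net, and we make no claim of computational efficiency.

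## A Related Works

**Density matching.** Nguyen et al. (2021) and Pham et al. (2023) derive distributional invariance from pointwise invariance under matching maps. Lemma 6 gives the reverse implication for the log-ratio representation. Cancelling Jacobians by ratios is standard in nonlinear ICA (Hyvärinen et al., 2019), as are counterexamples built from measure-preserving rotations (Hyvärinen & Pajunen, 1999). Braun et al. (2026) study the same kind of ambiguity for counterfactual maps.

**Simple maps and complex data.** Galanti et al. (2018) hypothesize that low complexity selects the correct translation. Gulrajani & Hashimoto (2022) identify linear maps from asymmetries of the distribution, and Goldwasser et al. (2023) analyze random discrete languages. Manring & Huang (2026) use the contrast between analytic mixing and non-differentiable sources in ICA. We locate the exact smoothness gap needed for translation, without assuming independent coordinates.

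Random wavelet series are an established tool for studying typical regularity (Fraysse & Jaffard, 2006). Our statistic is a high-frequency analogue of the registration method of Lucas & Kanade (1981).

**Comparison with existing guarantees.**

- Shrestha & Fu (2024) assume that the conditionals distinguish every pair of disjoint connected open sets. This does not determine how many conditionals are needed.
- Botvinick-Greenhouse & Yang (2026) use embeddings to identify diffeomorphisms. Corollary 2.1 roughly halves the count, covers all Borel bijections, and is optimal. Thm. 1 removes the dependence on $d$ when $\beta>\alpha-1$.
- Shrestha et al. (2026) use one distribution pair with a structural condition on the map and an aligned example. Thms. 3 and 5 instead use a smoothness gap, and need no aligned example.

## B Lemmas

### B.1 Lemmas for proving Theorem 1

**Lemma 6.** *If $T,U\in\mathcal H^0$ have the same pushforwards of $p_0,\dots,p_{m-1}$, then $h=T^{-1}\circ U$ preserves each $p_j$, and $r\circ h=r$ a.e.*

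Call $F\in C(\mathcal X,\mathbb R^k)$ *separating* if it is injective outside a null set.

**Lemma 7.** *Let $O_\eta$ be the set of $F$ for which $\int|\iota-G\circ F|<\eta$ for some bounded continuous $G$. Each $O_\eta$ is open in the uniform norm, and the separating maps are exactly $\bigcap_{j\ge1}O_{1/j}$.*

### B.2 Lemmas for proving Theorems 3 and 5

**Lemma 8.** *Let $\beta>\alpha+1$ and $p\in C^\alpha(\mathbb T^d)$, and let $\lambda$ be a cell of sufficiently small side $t$. The constants below depend only on $d,\alpha,\beta,\phi,K$ and $\|p\|_{C^\alpha}$.*

*(a) If $h,h'\in\mathcal H_K^\beta$ and $\rho(h,h')\le\varepsilon t$ with $\varepsilon\le1$, then*
$$\Big|\int(\phi_\lambda\circ h-\phi_\lambda\circ h')\,p\Big|\le C(\varepsilon t^\alpha+t^{\beta-1}).$$

*(b) Let $\alpha>1$, and let $h=\mathrm{id}+v$ on the ball $B_\lambda$ of radius $3\sqrt d\,t$ about $x_\lambda$. Suppose that $\|v\|_{C^\beta}\le K$, $|v|\le t^{(\beta-\alpha+1)/2}$ and $|Dv|\le t^{\beta-\alpha-1}$ there. Then*
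$$\int_{B_\lambda}(\psi_\lambda\circ h-\psi_\lambda)\,p=t^{\alpha-1}M_\lambda v(x_\lambda)+O(t^{\beta-1}),\qquad M_\lambda=O(1).$$

**Lemma 9.** *Let $\alpha>1$. In Eq. (1), there is a deterministic $c_0>0$ such that, almost surely, $\operatorname{avg}_QM_\lambda^\top M_\lambda\succeq c_0I$ for every window at every sufficiently small scale.*

## C Proofs

### C.1 Proofs of Theorems

**Proof of Theorem 1.** Extra pairs preserve identifiability, so take $m=m^*$. Let $T,U$ have the same pushforwards, and put $h=T^{-1}\circ U$. In Cases 1 and 2 we may lower $\beta$ slightly so that it is not an integer. Balls $B$ range over a countable base of open balls, and $K$ over the positive integers.

*Case 1: $m=1$ and $\beta>\alpha+1$.* Change of variables gives
$$u=u\circ h+\log|\det Dh|.\tag{2}$$
If $h\neq\mathrm{id}$, then $h(B)\cap B=\emptyset$ for some $B$. Let $E_{B,K}$ be the set of $u$ satisfying Eq. (2) for some such $h\in\mathcal H^\beta_K$. It is closed by Arzelà–Ascoli.

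Let $u$ be smooth, and let $w$ be smooth and supported in $B$. If $u+w\in E_{B,K}$, then $w\circ h=0$ on $B$, so
$$w=u\circ h-u+\log|\det Dh|\quad\text{on }B.$$
This bounds $\|w\|_{C^{\beta-1}}$ in terms of $u$ and $K$. Since $\beta-1>\alpha$, there are oscillating bumps $w$ that violate the bound and have arbitrarily small $C^\alpha$ norm. Smooth $u$ are dense, so $E_{B,K}$ is nowhere dense. Every $u$ outside their countable union identifies $\mathcal H^\beta$.

*Case 2: $m=2$, $\alpha>1$ and $\beta>\alpha-1$.* If $T\ne U$, there is a smooth function $\zeta$ such that $f=\zeta\circ U-\zeta\circ T$ is at least 1 on some $B$. We have $f\in C^\beta$. Since $U=T\circ h$, Lemma 6 gives
$$\int f\,g(r)\,e^u=0\quad\text{for every continuous }g.\tag{3}$$
Let $E_{B,K}$ be the set of $(u,r)$ for which Eq. (3) has a solution with $\|f\|_{C^\beta}\le K$ and $f\ge1$ on $B$. It is closed by Arzelà–Ascoli. We show that its complement is dense.

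Take smooth $(u,r)$ with $r$ nonconstant on $B$. By Sard's theorem, $r(B)$ contains a regular value $s_0$ of $r$. Choose a smooth $\chi$, supported in an interval of regular values, that equals 1 on an open interval $I\ni s_0$. Choose a nonzero smooth $w\ge0$ supported in $B\cap r^{-1}(I)$. Fix $a\in(\alpha,\beta+1)$ and define
$$r_\omega=r+\omega^{-a}w\sin(\omega r),\qquad g(s)=\chi(s)\cos(\omega s).$$
Then $r_\omega\to r$ in $C^\alpha$ as $\omega\to\infty$, and Taylor's formula gives
$$g(r_\omega)=g(r)-\omega^{1-a}w\sin^2(\omega r)+O(\omega^{2-2a}).$$

Take any $f$ with $\|f\|_{C^\beta}\le K$ and $f\ge1$ on $B$. By the coarea formula,
$$\int f\,g(r)\,e^u=\int\chi(s)F(s)\cos(\omega s)\,ds,\qquad F(s)=\int_{\{r=s\}}\frac{fe^u}{|\nabla r|}.$$
Over the interval of regular values, $r$ is a smoothly trivial fibration. Hence $\chi F$ has $C^\beta$ norm $O(K)$, and this integral is $O(\omega^{-\beta})$. On the other hand,
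$$\int fw\sin^2(\omega r)e^u\ge\int w\sin^2(\omega r)e^u\longrightarrow\tfrac12\int we^u>0.$$
Since $1-a>\max\{-\beta,\,2-2a\}$, we get $\int f\,g(r_\omega)e^u<0$ for large $\omega$, uniformly in $f$. Thus $(u,r_\omega)\notin E_{B,K}$.

*Case 3: $m=2$ and $\alpha<1$.* If $r$ is separating, Lemma 6 gives $h=\mathrm{id}$ a.e. By Lemma 7, it suffices to approximate any smooth $r$ in $C^\alpha$ by smooth members of $O_\eta$.

Write $r=\tilde r\circ\iota$ with $\tilde r$ smooth. Let $s:\mathbb R\to\mathbb R$ be smooth and nondecreasing, with $s(x+1)=s(x)+1$ and $s=0$ on $[0,1-\varepsilon]$. Applying $s$ coordinatewise, put $\iota_t=b+t\,s((\iota-b)/t)$. By averaging, some shift $b\in[0,t]^D$ places all but a $D\varepsilon$ fraction of the volume on the plateaus, where $\iota_t$ takes finitely many values.

The difference $\tilde r\circ\iota_t-r$ has size $O(t)$ and Lipschitz constant $O_\varepsilon(1)$. It therefore tends to zero in $C^\alpha$ as $t\to0$. Add an arbitrarily small linear function of $\iota_t$ so that distinct plateaus receive distinct values. Let $G$ send each such value to the corresponding value of $\iota_t$, interpolating within a fixed ball. The error in Lemma 7 is $O(t+\varepsilon)$, which is less than $\eta$ for small $\varepsilon$ and $t$.

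*Case 4: $m=d+1$ and $\alpha>1$.* Consider the $\theta$ for which $\det Dr\ne0$ a.e. and
$$F_\theta=(r,\ e^{-u}|\det Dr|)$$
is separating. They form a countable intersection of open sets, by Lemma 7 and upper semicontinuity of $\operatorname{vol}\{\det Dr=0\}$.

For density, start from a smooth $\theta$. By Fubini's theorem, replacing $r$ with $r+\Xi\iota$ makes $\det Dr\ne0$ a.e., for almost every matrix $\Xi$. By Sard's theorem, $r(x)$ is then a regular value for a.e. $x$, so the fiber of $x$ is finite. Now replace $u$ with $u+\langle b,\iota\rangle$. For each other point $y$ of that fiber, $F_\theta(x)=F_\theta(y)$ confines $b$ to a hyperplane. By Fubini's theorem again, $F_\theta$ is separating for almost every $b$.

Finally, take any $\theta$ in this generic set. The $C^1$ map $r$ sends both null sets and its critical set to null sets. So almost every conditional law of $p_0$ given $r$ has finitely many atoms, and their weights, proportional to $e^u/|\det Dr|$, are distinct. By Lemma 6, $h$ preserves these conditional laws. It therefore fixes every atom. ∎

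**Proof of Theorem 2.** It suffices to construct $h\in\mathcal H^\beta$ that preserves every $p_j$ and differs from the identity on an open set.

*Case 1: $m=1$ and $\beta\le\alpha+1$.* We use Theorem 1 of Dacorogna & Moser (1990). For non-integer $\alpha>0$, it carries any positive $C^\alpha$ density on a closed Euclidean ball to a constant density by a $C^{\alpha+1}$ diffeomorphism $\Phi$ of the ball. Apply it in a chart. Let $H$ be a nontrivial smooth volume-preserving diffeomorphism supported in the interior, such as the flow of a divergence-free field. Take $h=\Phi^{-1}\circ H\circ\Phi$, extended by the identity.

*Case 2: $m\le d$ and $\beta\le\alpha-1$.* Here $\alpha>1$. We first find a locally defined $C^\alpha$ submersion $R$ into $\mathbb R^{d-1}$ that has a circle as a fiber component, and such that $r$ is a function of $R$. Let $k\le d-1$ be the maximal rank of $Dr$.

- If $k\le d-2$, choose $C^\alpha$ coordinates $(y,s)$ centered at a point of rank $k$, where $y$ consists of $k$ components of $r$ up to constants. Maximality of the rank makes $r$ a function of $y$. Take $R=(y,s_1^2+s_2^2,s_3,\dots,s_{d-k})$.
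- If $k=d-1$, then $m=d$. We can take $R=r$ provided that its image contains a regular value, since a regular fiber is a union of circles. The image has interior, so Sard's theorem supplies such a value when $\alpha>2$. For $1<\alpha<2$, having one is a $C^1$-open condition. It is also dense, because it holds for every smooth $r$ with a point of full rank.

Complete $R$ by a smooth angle function along the circle. This gives $C^\alpha$ coordinates $(z,s)\in V\times\mathbb R/\mathbb Z$ near the circle, with $V$ a ball. In these coordinates $r$ depends only on $z$, and $p_0$ has a positive density $a\in C^{\alpha-1}$. Define
$$F_z(s)=\frac{\int_0^s a(z,s')\,ds'}{\int_0^1a(z,s')\,ds'},\qquad h(z,s)=\big(z,\ F_z^{-1}(F_z(s)+\chi(z))\big),$$
where $\chi\in C_c^\infty(V)$ is nonzero and $0\le\chi<1$. Extend $h$ by the identity.

This map preserves $z$ and the conditional law on each circle. It therefore preserves $p_0$ and $r$, and hence every $p_j$. If $\alpha>2$, the inverse function theorem gives $h^{\pm1}\in C^{\alpha-1}$. If $1<\alpha<2$, the maps $F_z^{\pm1}$ are uniformly Lipschitz in $s$ and $(\alpha-1)$-Hölder in $z$, which gives the same conclusion. ∎

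**Proof of Corollary 2.1.** Case 4 of Thm. 1 uses only smooth perturbations, so it applies in the Baire space $(C^\infty)^{d+1}$. For smooth densities, the map in Case 2 of Thm. 2 is smooth. ∎

**Proof of Theorem 3.** Every $h\in\mathcal H^\beta$ other than the identity lies in one of the countably many classes
$$\mathcal C=\{h\in\mathcal H^\beta_K:\ h^{-1}(Q)\cap Q=\emptyset\},$$
where $Q$ is a closed dyadic cube. Fix one class. A bounded subset of $C^\beta$ in dimension $d$ has uniform $\eta$-nets of size $\exp(O(\eta^{-d/\beta}))$ (Kolmogorov & Tikhomirov, 1959). Choose such a net inside $\mathcal C$ with $\eta=\varepsilon t$.

Suppose that some $h\in\mathcal C$ preserves $p$, and let $h'$ be its nearest net point. For small $t$, Lemma 8(a) gives
$$\Big|\int\phi_\lambda p-\int(\phi_\lambda\circ h')\,p\Big|\le2C\varepsilon t^\alpha\tag{4}$$
for all $N=\operatorname{vol}(Q)t^{-d}$ cells of side $t$ in $Q$.

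Fix $h'$ and condition on all coefficients except those of these cells. The second integral is then fixed, because it involves only values of $p$ outside $Q$. The first is $\sigma t^\alpha\|\phi\|_2^2\,\xi_\lambda$ plus a fixed number. For a small constant $\varepsilon$, the inequalities (4) therefore hold together with probability at most $2^{-N}$.

The union bound over the net is $2^{-N}\exp(O(t^{-d/\beta}))$. It tends to zero with $t$, since $\beta>1$. Thus, almost surely, only the identity preserves $p$. Apply this to $T^{-1}\circ U$. ∎

**Proof of Theorem 4.** Choose a dyadic $t\asymp(b\log n/n)^{1/\kappa}$, with $b$ a small constant. Let $L$ be the window side, so that $L^\beta\asymp t^{\beta-\alpha}$. Convolve $p$ at scale $t$ with a smooth kernel that reproduces polynomials of degree at most $\alpha$. The result $p_t$ is bounded below, and $e=p-p_t$ satisfies
$$\|e\|_\infty=O(t^\alpha),\qquad\|\nabla e\|_\infty=O(t^{\alpha-1}),\qquad\|p_t\|_{C^\beta}=O(t^{\alpha-\beta}).$$

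Fix a nonzero smooth divergence-free field $w$ supported in $(0,1)^d$. For each window $Q$, let $T_Q$ be the time-one flow of
$$v_Q(x)=\varepsilon L^\beta\,w\big((x-x_Q)/L\big)/p_t(x).$$
The Hölder product and composition inequalities give
$$\|v_Q\|_{C^\beta}=O\big(\varepsilon L^\beta(L^{-\beta}+t^{\alpha-\beta})\big)=O(\varepsilon),\qquad \|Dv_Q\|_\infty=O(L^{\beta-1}).$$
For a small constant $\varepsilon$, we thus have $T_Q\in\mathcal H^\beta_K$. Each $T_Q$ is the identity outside $Q$ and moves some point by order $t^{\beta-\alpha}$. So these maps are pairwise separated by that order.

Since $\operatorname{div}(p_tv_Q)=0$, the flow preserves $p_t$. Hence
$$|(T_Q)_\#p-p|=\big|e\circ T_Q^{-1}\,\det DT_Q^{-1}-e\big|=O(t^{\alpha-1}L^\beta+t^\alpha L^{\beta-1})=O(t^{\beta-1}),$$
and the difference vanishes outside $Q$. Bounding KL divergence by $\chi^2$ divergence, the law of the $n$ samples has divergence $O(nL^dt^{2\beta-2})=O(b\log n)$ from $p^{\otimes n}$. The logarithm of the number of windows is at least $c\log n$, with $c$ independent of $b$. Fano's inequality proves the claim for small $b$. ∎

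**Proof of Theorem 5.** Fix $p$ satisfying Lemma 9, and also Thm. 3 for some exponent $\beta'\in(\alpha+1,\beta)$. All bounds below are uniform in $T$.

*Step 1: concentration.* The entries of $t^{1-\alpha}D\psi_\lambda(X)$ have size $O(t^{-\alpha-d})$ and variance $O(t^{-2\alpha-d})$. Fix a small $\varepsilon>0$. For large $A$, Bernstein's inequality and a union bound give $\|\widehat M_\lambda-M_\lambda\|\le\varepsilon$ for all cells used, with probability tending to one. Condition on such a Stage 1 sample.

The summands of $\Delta(S,Q)$ have size and variance $O(L^{-d})$, because the densities are bounded and the test functions are supported on volume $O(L^d)$. After rounding, only $n^{O(1)}$ distinct statistics occur. Also $nL^dt^{2\beta-2}\ge nt^\kappa\ge\log n$. Bernstein's inequality therefore gives, with probability tending to one,
$$|\Delta(S,Q)-\mathbb E\Delta(S,Q)|=O(t^{\beta-1})\quad\text{for all }S,t,Q.\tag{5}$$

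*Step 2: consistency.* Empirical measures on $\mathbb T^d$ converge in Wasserstein-1 distance at a polynomial rate. So, with probability tending to one, the net point $S^*$ nearest $T^{-1}$ is kept, and every kept $S$ satisfies $W_1((S\circ T)_\#p,p)\le2/\log n$.

The maps $S\circ T$ and their inverses are bounded in $C^\beta$. Any limit of such maps as $n\to\infty$ lies in $\mathcal H^{\beta'}$ and preserves $p$, so it is the identity. By compactness, $\rho(S\circ T,\mathrm{id})=o(1)$ uniformly over kept $S$.

*Step 3: expansion of the statistic.* Fix a large constant $\Lambda$. Write $S\circ T=\mathrm{id}+v$ and $\delta=\|v\|_\infty$, and suppose that $\delta\le\Lambda(2t)^{\beta-\alpha}$. Hölder interpolation gives
$$\|Dv\|_\infty\le C\delta^{1-1/\beta}.\tag{6}$$
On $T^{-1}(B)$, write $S_Q\circ T=\mathrm{id}+\tilde v$. Then $\|\tilde v\|_{C^\beta}=O(1)$, and Taylor's theorem gives
$$|\tilde v-v|=O(t^{\beta-\alpha}),\qquad|D\tilde v|=O_\Lambda(L^{\beta-1})=O_\Lambda(t^{\beta-\alpha-1+\alpha/\beta}).$$
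Since $\beta-\alpha>1$, the hypotheses of Lemma 8(b) hold once $t_1$ is small in terms of $\Lambda$.

For each cell of $Q$, the set $T^{-1}(B)$ contains $B_\lambda$. Within that set, $\psi_\lambda\circ S_Q\circ T$ vanishes outside $B_\lambda$, since $|\tilde v|\le t$. Lemma 8(b) and Eq. (5) now yield
$$\Delta(S,Q)=t^{\alpha-1}\operatorname{avg}_Q\widehat M_\lambda^\top M_\lambda v(x_\lambda)+O(t^{\beta-1}),\tag{7}$$
with an error constant independent of $\Lambda$.

*Step 4: comparison of scores.* For $S^*$ we have $\delta\le t_*^{\beta-\alpha}$. By Eq. (7), its score is at most a constant $C_1$ independent of $\Lambda$.

Suppose that a kept $S$ has $\delta>\Lambda(2t_*)^{\beta-\alpha}$. Choose a dyadic $t$ with
$$\Lambda t^{\beta-\alpha}\le\delta<\Lambda(2t)^{\beta-\alpha}.$$
Then $t>t_*$, and $t=o(1)$ by Step 2. Let $Q$ contain a point where $|v|$ is maximal, and let $v^*$ be the value of $v$ there. By Eq. (6),
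$$|v-v^*|\le CL\delta^{1-1/\beta}\le C\delta\Lambda^{-1/\beta}\quad\text{on }Q.$$
Lemma 9 and Eq. (7) give
$$|\Delta(S,Q)|\ge t^{\alpha-1}\delta\,(c_0-C\varepsilon-C\Lambda^{-1/\beta})-Ct^{\beta-1}\ge(c_0\Lambda/2-C)\,t^{\beta-1}$$
for small $\varepsilon$ and large $\Lambda$. Taking $\Lambda$ large enough makes this score exceed $C_1$, so $S$ is not selected.

Thus $\rho(\widehat S\circ T,\mathrm{id})\le\Lambda(2t_*)^{\beta-\alpha}$. Composing with the $K$-Lipschitz map $\widehat T$ proves the claim. ∎

### C.2 Proofs of Lemmas

**Proof of Lemma 6.** Applying $T^{-1}$ to the equal pushforwards gives $h_\#p_j=p_j$. A Borel bijection transports Radon–Nikodym derivatives, so $(p_j/p_0)\circ h=p_j/p_0$ a.e. Take logarithms. ∎

**Proof of Lemma 7.** For fixed $G$, the integral is continuous in $F$, which gives openness. If $F$ lies in every $O_{1/j}$, then $\iota$ is an a.e. limit of functions of $F$, so $F$ is separating. Conversely, if $F$ is separating, the Lusin–Souslin theorem gives a bounded Borel $G$ with $\iota=G\circ F$ a.e. Approximate $G$ in $L^1(F_\#\mathrm{vol})$ by bounded continuous functions. ∎

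**Proof of Lemma 8.** In both parts, the integrands are supported in a ball of radius $O(t)$. On that ball write $p=P+R$, where $P$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$ and $|R|=O(t^\alpha)$.

(a) By change of variables,
$$\int(\phi_\lambda\circ h)\,P=\int\phi_\lambda\,(P\circ h^{-1})\,|\det Dh^{-1}|=O(t^{\beta-1}).$$
The last step holds because the factor multiplying $\phi_\lambda$ is bounded in $C^{\beta-1}$, and $\phi_\lambda$ annihilates its Taylor polynomial. The same bound holds for $h'$. Since $|\phi_\lambda\circ h-\phi_\lambda\circ h'|=O(\varepsilon t^{-d})$, the remainder $R$ contributes $O(\varepsilon t^\alpha)$.

(b) For small $t$ we have $|v|\le t$ and $|Dv|\le1/2$. So $h$ is injective, its image contains the cell, and its inverse is bounded in $C^\beta$ there. As in (a), $P$ contributes $O(t^{\beta-1})$. Next,
$$\psi_\lambda\circ h-\psi_\lambda=D\psi_\lambda\,v(x_\lambda)+O\big(t^{-d}\|Dv\|_\infty+t^{-d-2}\|v\|_\infty^2\big).$$
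The error is $O(t^{\beta-\alpha-1-d})$, so it contributes $O(t^{\beta-1})$ when integrated against $R$. Finally, $\int D\psi_\lambda P=0$ gives $\int D\psi_\lambda R=t^{\alpha-1}M_\lambda$. This identity also shows that $M_\lambda=O(1)$. ∎

**Proof of Lemma 9.** Condition on all coefficients of cells whose side is not $t$. Integration by parts gives
$$M_\lambda=-\sigma\xi_\lambda\Gamma+H_\lambda,\qquad\Gamma=\int\nabla\phi\,\nabla\phi^\top,$$
where the $H_\lambda$ are fixed. The matrix $\Gamma$ is positive definite, because a nonzero compactly supported function cannot be constant in any direction.

Thus the $M_\lambda$ are conditionally independent and uniformly bounded, with $\mathbb E M_\lambda^\top M_\lambda\succeq\sigma^2\Gamma^2/3\succeq2c_0I$ for some $c_0>0$. A window contains at least $t^{-d\alpha/\beta}$ cells. By Hoeffding's inequality applied entrywise, it violates the claim with probability at most $C\exp(-ct^{-d\alpha/\beta})$. These probabilities are summable over all windows and dyadic scales, so the Borel–Cantelli lemma completes the proof. ∎
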